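# The Critical Smoothing Order for Flux Costs in Convection-Diffusion Control of a Rotating Bi-Lipschitz Blade

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal orientation of one rigid blade in a planar convection-diffusion problem with constant coefficients. The blade is a bi-Lipschitz image of a disc, and the cost is a squared $H^{-s}$-norm of the flux through its boundary. Tonn, Urban and Volkwein analyzed such problems with smoothing of order $s=1/2$. We identify the critical order $s_*$ as the root of $\beta(2s-1)=2s$, where $\beta$ is the universal integral means spectrum. Published bounds give $0.031<s_*<0.144$. For $s>s_*$ the cost is real analytic in the angle. For $0\le s<s_*$ and anisotropic diffusion, every positive lower semicontinuous function on a compact interval of length less than $\pi$ is, after scaling the source, the exact cost of a blade that is smooth except at one point. The case $s=s_*$ is left open.

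*Mathematics Subject Classification.* 49K20, 30C85, 35J25.

*Key words and phrases.* Optimal control, boundary flux, harmonic measure, integral means spectrum.

## 1. Introduction

This work starts from a gap between theory and computation in the paper [13] of Tonn, Urban and Volkwein. Motivated by a ship propeller, they optimize the angles of rigid blades for a cost of the form
$$\int_{\partial B}|F(n\cdot A\nabla u)|^2 .$$
Their analysis needs a smoothing map $F:H^{-1/2}(\partial B)\to L_2(\partial B)$. Their computations, however, work equally well for $F=\mathrm{Id}$. We ask how much of this half derivative can be saved.

We answer the question for one blade and constant physical coefficients. We allow all bi-Lipschitz images of a disc as blades. For this class, the trace spaces and the reduction to a reference domain used in [13] are available.

The answer is a threshold $s_*$ with $0.031<s_*<0.144$. Above it, the reduced cost is analytic. Below it, any anisotropy of the diffusion destroys all regularity beyond lower semicontinuity. On an interval of angles shorter than $\pi$, the unsmoothed cost can be nowhere differentiable, or finite only on a prescribed Cantor set. One singular boundary point suffices.

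For Lipschitz graph boundaries the Poisson kernel is square integrable, by Dahlberg [4]. Our examples necessarily lie outside that class, so they do not contradict the experiments in [13]. The closest counterexample we know is due to Jerison [7]: for the Laplacian, $L_p$ estimates of the Poisson kernel can fail on chord-arc domains. It concerns one operator, whereas we prescribe the exact cost for a continuum of operators on one boundary, at every subcritical order.

The connection between harmonic measure and integral means is classical, as is the approximation of extremal domains by self-similar ones; see Makarov [9] and Beliaev and Smirnov [1]. Lemmas 3.2 and 5.1 adapt these ideas. In a related spirit, Fuhrer, Ransford and Younsi [5] describe how dimension can vary under holomorphic motions. Our additional step uses a corner to select one angle of rotation, which lets us assemble arbitrary costs from narrow peaks.

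Section 2 states the problem and the main theorem. Section 3 proves the positive part. Section 4 estimates the effect of local changes of the boundary, and Section 5 designs changes with large cost and prescribed angular dependence. The blade is built in Section 6.

## 2. Problem formulation

We first introduce the critical order and the model, and then state the result.

### 2.1. Preliminaries and notation

We identify $\mathbb R^2$ with $\mathbb C$. We write $D_r(p)$ for open discs, $D_r=D_r(0)$, $H=\{x_2\le0\}$, and $\sigma$ for arc length. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$.

A *blade* is a set $B\subset D_1$ that is the image of a closed disc under a bi-Lipschitz homeomorphism of $\mathbb C$. It is *smooth* if $\partial B$ is $C^\infty$.

Let $\Sigma$ be the class of univalent maps $g(w)=w+O(1/w)$ on $\{|w|>1\}$. For $-1\le t\le0$ put
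$$\beta(t)=\limsup_{\eta\downarrow0}\frac1{\log(1/\eta)}\log\,\sup_{g\in\Sigma}\int_0^{2\pi}|g'((1+\eta)e^{i\varphi})|^t\,d\varphi .$$
Hölder's inequality and the distortion bound $|g'(w)|\ge1-|w|^{-2}$ give, for $-1\le t<t'\le0$,
$$0\le\beta(t')\le (t'/t)\,\beta(t),\qquad \beta(t)\le\beta(t')+t'-t .$$
Hence $s\mapsto\beta(2s-1)-2s$ is continuous and strictly decreasing. Its zero $s_*$ satisfies
$$\frac{\beta(-1)}4\le s_*\le\frac{\beta(-1)}{2+2\beta(-1)}\le\frac14. \tag{2.1}$$
Kayumov's example [8] gives $\beta(-1)\ge0.127$, so $s_*>0.031$. Better upper bounds follow in Remark 6.3.

We use Koebe's theorems and basic facts about quasicircles from [11].

### 2.2. The state equation

**Assumption 1.**

1) $\Omega$ is a bounded smooth domain containing $\overline D_3$.
2) The matrix $A$ is constant, symmetric and positive definite, and $b\in\mathbb R^2$ is constant.
3) The source $f\in L_\infty(\Omega)$ is nonnegative, not identically zero, and vanishes in $D_3$.

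For a blade $B$ and an angle $\theta$, the state solves
$$-\nabla\cdot A\nabla u+b\cdot\nabla u=f,\qquad u\in H^1_0(\Omega\setminus e^{i\theta}B).$$
It exists uniquely by the Lax–Milgram theorem, and it is positive and continuous up to the boundary.

We work in the frame of the blade and set $u_\theta(x)=u(e^{i\theta}x)$, extended by zero to $B$. With the rotation matrix $R_\theta$, let
$$A_\theta=R_\theta^TAR_\theta,\qquad b_\theta=R_\theta^Tb,\qquad \mathcal L_\theta=-\nabla\cdot A_\theta\nabla+b_\theta\cdot\nabla .$$
The *flux* is the distribution $\omega_\theta=-\mathcal L_\theta u_\theta$ in $D_3$. It is supported on $\partial B$. Where $\partial B$ is smooth, its density is $\nu\cdot A_\theta\nabla u_\theta$, with $\nu$ pointing out of $B$.

**Lemma 2.1.** *Let $z\ge0$ be continuous and locally $H^1$ near $B$, with $z=0$ on $B$. If $\mathcal L_\theta z=h$ off $B$ with $h$ bounded, then $h1_{B^c}-\mathcal L_\theta z$ is a nonnegative measure.*

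*Proof.* Test the equation with $\psi\min(z/\varepsilon,1)$, where $\psi\ge0$ is a test function. Drop the nonnegative term containing $\varepsilon^{-1}A_\theta\nabla z\cdot\nabla z$ and let $\varepsilon\to0$. The claim follows because $\nabla z$ and $h1_{B^c}$ vanish almost everywhere on $\{z=0\}$. □

Thus $\omega_\theta$ is a nonnegative measure. It is nonzero by the strong maximum principle.

Two substitutions will be useful. If $2A_\theta\zeta=b_\theta$, then
$$\mathcal L_\theta(e^{\zeta\cdot x}y)=e^{\zeta\cdot x}\big(-\nabla\cdot A_\theta\nabla y+(\zeta\cdot A_\theta\zeta)\,y\big). \tag{2.2}$$
Next, writing $A_\theta=(a_{jk})$, put
$$\ell_\theta x=x_1+\tau x_2,\qquad \tau=\tau(\theta)=\frac{-a_{12}+i\sqrt{\det A}}{a_{22}} .$$
The map $\ell_\theta$ preserves $H$ and turns $\nabla\cdot A_\theta\nabla v=0$ into Laplace's equation.

### 2.3. The optimal control problem

For a nonnegative measure $\omega$ on a curve, let
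$$Q_s(\omega)=\iint|x-y|^{2s-1}\,d\omega(x)\,d\omega(y)\quad(0<s<\tfrac12),\qquad Q_0(\omega)=\int\Big(\frac{d\omega}{d\sigma}\Big)^2d\sigma .$$
We set $Q_0(\omega)=\infty$ unless $\omega\ll\sigma$.

On nonnegative measures, $Q_s$ is monotone and superadditive, and $Q_s^{1/2}$ is subadditive. On bounded bi-Lipschitz curves, Schur's test gives $Q_s\le CQ_0$.

The reduced cost is
$$J_s(B,\theta)=Q_s(\omega_\theta),$$
and it is to be minimized over a compact interval $\Theta$ of angles.

**Remark 2.2.** For $s>0$ we have $Q_s(\omega)=c_s\int|\xi|^{-1-2s}|\hat\omega|^2d\xi$. On distributions supported in $\overline D_1$, the norm $Q_s^{1/2}$ is therefore equivalent to that of $H^{-1/2-s}(\mathbb R^2)$. By the trace theorem it is a norm on $H^{-s}(\partial B)$.

Up to a constant factor, $J_s$ is thus the flux term of [13] for an isomorphism $F:H^{-s}(\partial B)\to L_2(\partial B)$. The case $s=0$ is $F=\mathrm{Id}$. We omit the smooth regularization term in $\theta$. ◊

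**Theorem 2.3.** *Let Assumption 1 hold and let $0\le s<\frac12$.*

1) *For every blade, $J_s(B,\cdot):\mathbb R\to(0,\infty]$ is lower semicontinuous. If $s>s_*$, it is finite and real analytic.*

2) *Suppose that $s<s_*$, that $A$ is not a multiple of the identity, and that $\Theta$ has length less than $\pi$. Let $B_0$ be a smooth blade whose boundary is straight near a point $p\in\partial B_0$, and let $\varepsilon>0$. For every lower semicontinuous $Y:\Theta\to(0,\infty]$ with $Y>J_s(B_0,\cdot)$ there is a blade $B$ such that*
$$J_s(B,\theta)=Y(\theta)\quad\text{for all }\theta\in\Theta .$$
*It agrees with $B_0$ outside $D_\varepsilon(p)$, and $\partial B\setminus\{p\}$ is $C^\infty$. Moreover, $B$ is the image of $B_0$ under a homeomorphism of $\mathbb C$ whose bi-Lipschitz constant depends only on $A$ and $s$.*

The cost is quadratic in $f$, and a positive lower semicontinuous function on $\Theta$ has a positive minimum. So the condition $Y>J_s(B_0,\cdot)$ always holds after multiplying $f$ by a small constant.

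## 3. Existence and differentiability

Here we prove part 1) of Theorem 2.3. We interpolate between analytic dependence in a weak norm and a uniform bound in a stronger one.

**Lemma 3.1.** *The map $\theta\mapsto\omega_\theta\in H^{-1}(\mathbb R^2)$ is $2\pi$-periodic and real analytic.*

*Proof.* As in [13], we pull back to a reference domain. The map $x\mapsto e^{i\theta\chi(|x|/4)}x$ preserves area, leaves $f$ unchanged, and takes $\Omega\setminus B$ onto $\Omega\setminus e^{i\theta}B$.

The transformed coefficients are entire in $\theta$ with values in $L_\infty$, and the operator is invertible for real $\theta$. Hence the transformed state is analytic in $H^1_0(\Omega\setminus B)$. It equals $u_\theta$ in $D_2$, and applying $\mathcal L_\theta$ gives the claim. □

**Lemma 3.2.** *If $s_*<s<\frac12$, then $\sup_\theta J_s(B,\theta)<\infty$ for every blade.*

*Proof.* All constants are independent of $\theta$. Let $g$ map $\{|w|>1\}$ conformally onto the exterior of $\ell_\theta B$, fixing $\infty$. Put $\Gamma(x)=\log|g^{-1}(\ell_\theta x)|$, extended by zero to $B$.

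On $\partial D_2$ we have $\Gamma\ge c$ and $u_\theta\le C$. By (2.2), $e^{-\zeta\cdot x}u_\theta$ is a subsolution for $\nabla\cdot A_\theta\nabla$. Hence $u_\theta\le Ce^{\zeta\cdot x}\Gamma$ in $D_2$. Lemma 2.1 gives $\omega_\theta\le C\,\nabla\cdot A_\theta\nabla\Gamma$, and the right side is a multiple of harmonic measure transported by $\ell_\theta^{-1}$. Therefore
$$J_s(B,\theta)\le C\int_0^\pi\!\!\int_0^{2\pi}|g(e^{i(\varphi+\eta)})-g(e^{i\varphi})|^{2s-1}\,d\varphi\,d\eta .$$

The curves $\ell_\theta\partial B$ are uniform quasicircles. So $g$ extends to a uniformly quasiconformal, hence uniformly quasisymmetric, map of $\mathbb C$. Together with Koebe's theorem this yields
$$|g(e^{i(\varphi+\eta)})-g(e^{i\varphi})|\ge c\,|g((1+\eta)e^{i\varphi})-g(e^{i\varphi})|\ge c'\eta\,|g'((1+\eta)e^{i\varphi})| .$$
Consequently,
$$J_s(B,\theta)\le C\int_0^\pi\eta^{2s-1}\int_0^{2\pi}|g'((1+\eta)e^{i\varphi})|^{2s-1}\,d\varphi\,d\eta. \tag{3.1}$$
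Up to a translation and a factor bounded away from zero, $g$ belongs to $\Sigma$. Since $\beta(2s-1)<2s$, the integral is uniformly bounded. □

*Proof of Theorem 2.3, part 1).* The measures $\omega_\theta$ depend weakly continuously on $\theta$, and $Q_s$ is weakly lower semicontinuous. This proves the first assertion.

Let $s_*<s'<s$. By Lemma 3.1, the Fourier coefficients of $\theta\mapsto\omega_\theta$ decay exponentially in $H^{-1}(\mathbb R^2)$. By Lemma 3.2 they are bounded in $H^{-1/2-s'}(\mathbb R^2)$. Interpolation gives exponential decay in $H^{-1/2-s}(\mathbb R^2)$. Thus $\omega_\theta$ is analytic in that space, and Remark 2.2 shows that $J_s(B,\cdot)$ is analytic. □

In particular, the minimum over $\Theta$ is attained for every $s$, though it may be infinite. For $s>s_*$, every minimizer $\theta^*$ satisfies $\partial_\theta J_s(B,\theta^*)(\theta-\theta^*)\ge0$ for all $\theta\in\Theta$.

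## 4. Local modifications of the boundary

We now study how the cost changes when a straight piece of boundary is replaced by another curve. From here on, the constants $c$, $C$ and those implicit in $\asymp$ depend only on $A$ and $s$, unless indicated otherwise.

### 4.1. Patterns and ports

**Definition 4.1.** A *pattern* is a set $K=\Phi(H)$ with $C^\infty$ boundary, where $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb C$ equal to the identity outside $D_1$. It is an *$L$-pattern* if $\Phi$ and $\Phi^{-1}$ are $L$-Lipschitz.

The *profile* $v=v_{K,\theta}$ is the continuous function that vanishes on $K$, solves $\nabla\cdot A_\theta\nabla v=0$ off $K$, and has $v-x_2$ bounded off $K$. By the maximum principle,
$$v>0\quad\text{and}\quad|v-x_2|\le\max_{\partial K}|x_2|\le1\qquad\text{off }K.$$
Moreover, $v$ increases when $K$ shrinks.

Let $\omega_{K,\theta}=k_{K,\theta}\,\sigma$ be the flux of $v$, and define the $\pi$-periodic function
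$$E(K,\theta)=Q_s(\omega_{K,\theta}|_{D_2}).$$
Testing with a cutoff and using gradient estimates at a straight boundary, we find
$$\omega_{K,\theta}(D_2)\le C,\qquad k_{K,\theta}\le C\ \text{ outside }D_2. \tag{4.1}$$

**Lemma 4.2.** *There is $b_0>0$ with the following property. Let $K$ be a pattern. Let $u$ be continuous in $D_4$, zero on $K$ and positive elsewhere. Suppose that $-\nabla\cdot A_\theta\nabla u+b'\cdot\nabla u=0$ in $D_4\setminus K$, with a constant vector $|b'|\le b_0$. Then*
$$u\asymp u(3i)\,v_{K,\theta}\quad\text{in }\overline D_3 .$$

*Proof.* First let $b'=0$. The boundary Harnack principle in the upper half of $\{1<|x|<7/2\}$ gives the claim on $|x|=3$. The maximum principle extends it inward, with constants independent of $K$.

In general, (2.2) with $2A_\theta\zeta=b'$ reduces the equation to $-\nabla\cdot A_\theta\nabla y+\kappa y=0$, where $0\le\kappa\le Cb_0^2$. Let $h$ solve the equation without the term $\kappa y$ in $U=D_{7/2}\setminus K$, with the boundary values of $y$. With the Green operator $\mathcal G$ of $U$,
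$$0\le h-y=\kappa\,\mathcal Gy\le\kappa\,\mathcal Gh .$$
Cranston and McConnell [3] proved that $\mathcal Gh\le C|U|h$ for every planar domain $U$ of finite area and every positive harmonic $h$. Applying this in the coordinates $\ell_\theta x$ gives $h/2\le y\le h$ for small $b_0$. The first case applies to $h$. □

A *port* of a pattern or smooth blade $K$ is a triple $(p,\alpha,d)$ such that $D_d(p)\subset D_1$ and $K$ agrees with $p+e^{i\alpha}H$ in $D_d(p)$. For a pattern we also require that $\Phi$ be a rigid motion on $\Phi^{-1}(D_d(p))$.

To *insert* a pattern $K'$ at scale $r\le d/4$ means to replace $K$ by $p+re^{i\alpha}K'$ in $D_d(p)$.

Inserting $L$-patterns into disjoint ports of an $L$-pattern gives an $L$-pattern. Indeed, compose $\Phi$ with the rescaled maps of the inserted patterns. Near each point at most one factor is not a rigid motion. So the composition and its inverse are locally, hence globally, $L$-Lipschitz.

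**Lemma 4.3.** *There is $R_0\ge8$ with the following property. Let $K$ be a pattern or a smooth blade with flux $\omega=k\sigma$. Insert $K'$ at scale $r$ into a port $(p,\alpha,d)$, and let $R_0\le R\le d/r$. For a blade, assume also that $Rr|b|\le b_0$. Then the new flux is $\omega^{\rm in}+\psi\omega$, where:*

1) *$\omega^{\rm in}$ is carried by $D_{2r}(p)$, has mass at most $Ck(p)r$, and satisfies*
$$Q_s(\omega^{\rm in})\asymp k(p)^2r^{1+2s}E(K',\theta+\alpha);$$

2) *$0\le\psi\le C$, $\psi=0$ in $D_{2r}(p)$, and $|\psi-1|\le C/R$ outside $D_{Rr}(p)$.*

*The old and new states or profiles satisfy $|\tilde u-u|\le CR^{-1}u$ outside $D_{Rr}(p)$.*

*Proof.* Use the coordinate $\xi$ given by $x=p+re^{i\alpha}\xi$. Let $m$ and $\tilde m$ be the values of $u$ and $\tilde u$ at $\xi=3iR/4$. Lemma 4.2, rescaled by $R/4$, gives
$$u\asymp\frac mR\,\xi_2^+,\qquad \tilde u\asymp\frac{\tilde m}R\,v_{K',\theta+\alpha}(\xi)\qquad\text{for }|\xi|\le\tfrac34R. \tag{4.2}$$
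In particular $k\asymp m/(Rr)$ there.

It follows that $|\tilde u-u|\le C(m+\tilde m)/R$ for $|\xi|\le1$. Outside this disc the difference is bounded, solves the homogeneous equation and has zero boundary values. So the estimate holds everywhere. Evaluating it at $3iR/4$ gives $\tilde m\asymp m$ if $R_0$ is large.

The gradient estimate in the upper half of $\{R/2<|\xi|<R\}$ now gives
$$|\tilde u-u|\le CmR^{-2}\xi_2^+\le CR^{-1}u\qquad\text{on }|\xi|=\tfrac34R .$$
The functions $CR^{-1}u\pm(\tilde u-u)$ are supersolutions that are bounded below. Hence the bound by $CR^{-1}u$ extends to $|\xi|\ge3R/4$.

Taking normal derivatives in this bound and in (4.2), and using (4.1), proves 1) and 2). □

### 4.2. Rotation and selection of an angle

We need two families of patterns with one port each.

- For $|\alpha|\le\pi$, the *twist* $T_\alpha$ is given by $\Phi(x)=e^{i\alpha\chi(|x|)}x$. It has the port $(0,\alpha,\frac12)$.
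- For $0<\rho\le\frac1{16}$, the *wedge* $W_\rho$ is given by
$$\Phi(te^{i\varphi})=t\exp i\big(\varphi+\tfrac\pi4\chi_\rho(t)(1-\cos\varphi)\big),\qquad\chi_\rho(t)=\chi(t)\big(1-\chi(t/\rho)\big).$$
It has the port $(0,0,\rho/2)$.

Both families are uniformly bi-Lipschitz, since $|t\chi_\rho'(t)|\le C$ and $\pi/4<1$. We write $T_\alpha[K]$ and $W_\rho[K]$ for the result of inserting $K$ at scale $d/R_0$.

The singular exponent of the sector $\{0<\varphi<3\pi/2\}$ is
$$\lambda(\theta)=\frac{\pi}{\pi+\arg\tau(\theta)}\in(\tfrac12,1).$$
We have $\cot\arg\tau=-a_{12}(\theta)/\sqrt{\det A}$. If $A$ is not a multiple of the identity, $a_{12}(\theta)$ is a nonzero multiple of $\sin(2\theta+\mathrm{const})$. In that case $\lambda$ has exactly one minimum point on $\mathbb T=\mathbb R/\pi\mathbb Z$. This is our only use of anisotropy.

**Lemma 4.4.** *For all patterns $K$ and all sufficiently small $\rho$,*
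$$1+E(T_\alpha[K],\theta)\asymp1+E(K,\theta+\alpha),$$
$$1+E(W_\rho[K],\theta)\asymp1+\rho^{2\lambda(\theta)-1+2s}E(K,\theta).$$

*Proof.* By Lemma 4.3 it suffices to prove $E\le C$ for the twist and the wedge themselves, together with $k(0)\asymp1$ and $k(0)\asymp\rho^{\lambda-1}$, respectively. The twists are uniformly smooth, so for them this follows from Harnack's inequality and boundary gradient estimates.

The complement of $W_\rho$ contains the upper half-plane and lies in the sector $\{0<\varphi<3\pi/2\}$. It agrees with the sector for $\rho\le|x|\le\frac12$. The function $y=\operatorname{Im}(\ell_\theta x)^\lambda$ is a positive solution in the sector and vanishes on its sides.

The profile satisfies $v(i/4)\asymp1$, so boundary Harnack gives $v\asymp y$ on $|x|=\frac14$. By the maximum principle, off $W_\rho$ we have
$$v\le Cy\quad\text{for }|x|\le\tfrac14,\qquad v\ge c\,(y-C\rho^\lambda)\quad\text{for }\rho\le|x|\le\tfrac14 .$$
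Thus $v(iC'\rho)\asymp\rho^\lambda$ for a large constant $C'$ and all small $\rho$. Harnack's inequality and Lemma 4.2 give $k(0)\asymp\rho^{\lambda-1}$.

Near $x$, the boundary is uniformly smooth at scale $\max(|x|,\rho)$. Hence $k(x)\le C|x|^{\lambda-1}$ in $D_2$. Since $\min\lambda>\frac12$, this bounds $Q_0$, and therefore $E$. □

### 4.3. Superposition

**Lemma 4.5.** *Given $L$-patterns $K_1,\dots,K_N$ and numbers $h_j\in(0,1]$, there is an $L$-pattern $K$ with*
$$1+E(K,\theta)\asymp1+N^{-1-2s}\sum_{j=1}^Nh_jE(K_j,\theta).$$

*Proof.* Put $d=1/(2N)$ and $p_j=-\frac12+(j-\frac12)/N$. Insert $K_j$ into the port $(p_j,0,d)$ of $H$ at scale $r_j=h_j^{1/(1+2s)}d/4$.

The resulting profile satisfies $|v-x_2|\le d/4$, so $v(p_j+3id/4)\asymp d$. Lemma 4.2 gives
$$v(x)\asymp r_j\,v_{K_j,\theta}\big((x-p_j)/r_j\big)\quad\text{in }D_{3d/4}(p_j).$$
The flux in $D_{2r_j}(p_j)$ therefore has mass at most $C/N$, and its energy $Q_s$ is comparable to $r_j^{1+2s}E(K_j,\theta)$.

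Outside these discs the density is at most $C$. This follows from (4.1) inside the discs $D_{3d/4}(p_j)$, and from the gradient estimate at scale $d/2$ elsewhere.

Finally, the mixed terms between different discs vanish for $s=0$. For $s>0$ their sum is at most
$$CN^{-2}\sum_{j\ne l}\big(|j-l|/N\big)^{2s-1}\le C.\qquad\square$$

## 5. Patterns with large cost

Throughout this section $0\le s<s_*$. We first make the cost large at a fixed bi-Lipschitz constant, and then shape its dependence on $\theta$.

### 5.1. Amplification

For $A=I$ the function $E(K,\cdot)$ is constant. We denote its value by $E^\Delta(K)$.

**Lemma 5.1.** *For every $M$ there is a pattern $G$ with finitely many disjoint ports $(p_j,\alpha_j,d_j)$ such that*
$$E^\Delta(G[K])\ge M\,E^\Delta(K)\quad\text{for every pattern }K\subset H .$$
*Here $G[K]$ is obtained by inserting $K$ into every port at scale $d_j/4$.*

*Proof. Step 1: boundary points with large flux.* Since $\beta(2s-1)>2s$, for any $M'$ there are $g\in\Sigma$ and $\eta<\frac1{10}$ with
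$$\eta^{2s}\int_{\pi/3}^{2\pi/3}|g'((1+\eta)e^{i\varphi})|^{2s-1}d\varphi\ge M'.$$
Here we have rotated $g$ to select the arc. No constant below depends on $g$, $\eta$ or $M'$.

For $0\le j\le\pi/(3\eta)$ put $w_j=(1+\eta)e^{i(\pi/3+j\eta)}$ and $\delta_j=\eta|g'(w_j)|$. Koebe's distortion theorem gives $\sum_j\eta^2\delta_j^{2s-1}\ge cM'$. Indices with $|g'(w_j)|>1$ contribute at most $2$, and we discard them. Then
$$\sum_j\eta^2\delta_j^{2s-1}\ge cM'-2,\qquad\sum_j\delta_j\le2. \tag{5.1}$$

*Step 2: a domain that is straight far away.* By the area theorem,
$$|g(w)-w|+|w||g'(w)-1|\le C/|w|\qquad\text{for }|w|\ge2 .$$
For a large absolute constant $R_1$, the map $\tilde g(w)=w+\chi(|w|/R_1)(g(w)-w)$ is therefore a smooth embedding of $\{|w|>1\}$.

Let $V$ be $\{|w|>1+\eta,\ \operatorname{Im}w>0\}$ with its two corners rounded within distance $\frac1{10}$. Then $U=\tilde g(V)$ is smooth and agrees with the upper half-plane outside $D_{R_1}$.

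Let $v$ be the positive harmonic function in $U$ with zero boundary values and $|v-x_2|\le R_1$. Harnack's inequality along $\tilde g(i[2,2R_1])$ gives $v(g(2i))\ge c$. Harnack's inequality and Hopf's barrier, applied to $v\circ g$, then give
$$v(g(w))\ge c\,(|w|-1-\eta)\quad\text{for }1+\eta\le|w|\le2,\ \ \tfrac\pi4\le\arg w\le\tfrac{3\pi}4. \tag{5.2}$$

*Step 3: the ports.* The maps
$$\xi\mapsto\frac{g(w_j+\eta\xi)-g(w_j)}{\eta g'(w_j)}$$
are normalized and univalent in $D_1$, so they lie in a compact family. Let $\nu_j$ be the normal at $g(w_j)$ pointing into $U$. For a small absolute $\kappa$ and $d_j=\kappa\delta_j$, the following statements hold.

- The discs $D_{4d_j}(g(w_j))$ lie in the disjoint sets $g(D_{\eta/4}(w_j))$.
- In each such disc, $\partial U$ is a graph within distance $d_j/8$ of its tangent at $g(w_j)$.
- The point $z_j=g(w_j)+\frac58d_j\nu_j$ satisfies $|g^{-1}(z_j)|\ge1+\eta+c\eta$.

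By (5.2), $v(z_j)\ge c\eta$.

Put $p_j=g(w_j)-\frac18d_j\nu_j$. Using a cutoff inside each disc, lower the graph to the line through $p_j$ parallel to the tangent. This enlarges $U$ and makes its boundary straight in $D_{d_j}(p_j)$. Note that $z_j=p_j+\frac34d_j\nu_j$.

Now scale everything by $1/(2R_1)$, keeping the notation, and let $G$ be the complement of the enlarged domain.

By (5.1), $\sum_jd_j<\frac14$. We can therefore place disjoint closed discs of radii $d_j$ along $(-\frac12,\frac12)$, in the order of the points $p_j$. Define $\Phi$ as the appropriate rigid motion on each of these discs and as the identity outside $D_1$. On the rest of the real axis, let $\Phi$ be a regular parametrization of the remaining arcs of $\partial G$.

Two Jordan domains with piecewise smooth, cusp-free boundaries remain in the source, and two in the target. By Tukia's theorem [14], every bi-Lipschitz embedding of a circle extends to a bi-Lipschitz homeomorphism of $\mathbb C$. Hence $\Phi$ extends across both domains, and $G$ is a pattern with the required ports.

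*Step 4: the gain.* If $K\subset H$, then $G[K]\subset G$. The profile of $G[K]$ is therefore at least $c\eta$ at each $z_j$. Lemma 4.2 in each port and superadditivity yield
$$E^\Delta(G[K])\ge c\sum_j\eta^2\delta_j^{2s-1}E^\Delta(K).$$
By (5.1), it suffices to take $M'$ large. □

Degrees of trigonometric polynomials on $\mathbb T$ are counted in powers of $e^{2i\theta}$.

**Lemma 5.2.** *There are $L=L(A,s)$, $L$-patterns $S_n$, and positive trigonometric polynomials $P_n$ on $\mathbb T$ such that, for $n\ge1$,*
$$1+E(S_n,\cdot)\asymp P_n,\qquad\deg P_n\le Cn,\qquad\int_{\mathbb T}P_n\ge c\,2^n/n .$$

*Proof.* Fix a small $a>0$. Let $Z$ be the pattern given by $\Phi(x)=x-ia\chi(|x|)$, with port $(-ia,0,a/2)$, and let $Z[K]$ denote insertion at scale $a/(2R_0)$. Then $Z[K]\subset H$ for every pattern $K$. By Lemma 4.3, $E^\Delta(Z[K])\ge cE^\Delta(K)$.

Choose $G$ from Lemma 5.1 with $M=2/c$, and set
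$$S_0^\Delta=H,\qquad S_{n+1}^\Delta=Z[G[S_n^\Delta]].$$
These patterns have a common bi-Lipschitz constant, and $E^\Delta(S^\Delta_n)\ge c2^n$.

Put $S_n=a'\ell_0^{-1}S_n^\Delta$, with $a'$ so small that $a'\ell_0^{-1}D_2\subset D_1$. A linear change of variables gives $E(S_n,0)\ge c2^n$.

The sets $G$ and $Z$ are fixed and smooth, and each insertion uses one of finitely many scale factors. By induction, $\partial S_n$ is uniformly smooth at scale $\epsilon_0^n$ for some $\epsilon_0>0$.

We next let $\theta$ be complex. Write the profile of $S_n$ as $v=v^0+z$, where $v^0=(1-\chi(|x|/2))x_2^+$. The equation for $z$ has a bounded right side supported in the upper half of $\{1\le|x|\le\frac32\}$. Poincaré's inequality holds there independently of $n$.

In a fixed strip $|\operatorname{Im}\theta|\le c$, we have $\operatorname{Re}(A_\theta\xi\cdot\bar\xi)\ge c|\xi|^2$ for $\xi\in\mathbb C^2$. Apply the Lax–Milgram theorem in the completion of $C_c^\infty(\mathbb C\setminus S_n)$ under $\|\nabla\cdot\|_{L_2}$. It yields a solution $z$, holomorphic in $\theta$, with $\|\nabla z\|_{L_2}\le C$. For real $\theta$, reflection shows that $z$ is bounded near infinity, so $v^0+z$ is indeed the profile.

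Boundary regularity for strongly elliptic systems, at scale $\epsilon_0^n$, shows that $k_{S_n,\theta}$ is holomorphic in $\theta$ and bounded by $C\epsilon_0^{-n}$ on $\partial S_n\cap D_2$. Extending $Q_s$ bilinearly, we see that $E(S_n,\cdot)$ is holomorphic in the strip and bounded by $C\epsilon_0^{-2n}$.

Its Fourier partial sum of degree $Cn$ thus approximates it within $1$ on the real axis. Let $P_n$ be this sum plus $2$. Every Fourier coefficient of a positive function is bounded by its mean, so
$$c2^n\le P_n(0)\le(2\deg P_n+1)\,\frac1\pi\int_{\mathbb T}P_n .\qquad\square$$

### 5.2. Prescribing the angular dependence

**Proposition 5.3.** *Suppose that $A$ is not a multiple of the identity. There is $L=L(A,s)$ such that, for every positive continuous $h$ on $\mathbb T$, there are arbitrarily large $\Lambda$ and corresponding $L$-patterns $K$ with*
$$E(K,\theta)\asymp\Lambda\,h(\theta)\quad\text{for all }\theta .$$
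*The implicit constants do not depend on $h$ or $\Lambda$.*

*Proof.* After scaling, and at the price of a factor $2$, we may assume that $h$ is a trigonometric polynomial with maximum $1$. Choose a small $\delta>0$ such that $h$ changes by at most a factor $2$ over distances at most $\delta$.

Let $\theta_0$ be the minimum point of $\lambda$, and let $O=\{\theta\in\mathbb T:|\theta-\theta_0|\ge\delta\}$. Choose a closed arc $I$ around $\theta_0$ with $\max_I\lambda<\min_O\lambda$.

Let $q$ be a positive trigonometric polynomial within a factor $2$ of $\rho^{2\lambda-1+2s}$. We fix $\rho$ so small that
$$\max_Oq\le\frac{|I|}\pi\,\min_{\mathbb T}h\ \min_Iq .$$
By averaging, there is $\gamma_n\in[0,\pi)$ with $\int_IP_n(\cdot+\gamma_n)\ge\frac{|I|}\pi\int_{\mathbb T}P_n$. Put $X_n=q\,P_n(\cdot+\gamma_n)$ and $m_n=\int_{\mathbb T}X_n$. Then
$$m_n\ge c_h2^n/n,\qquad\int_OX_n\le\min_{\mathbb T}h\int_IX_n .$$
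So at least half of the mass of $X_n$ lies within $\delta$ of $\theta_0$, and the mass on $O$ is at most $m_n\min h$. It follows that
$$\tfrac14m_nh(\theta)\le\int_{\mathbb T}h(\theta_0+\theta-t)X_n(t)\,dt\le3m_nh(\theta). \tag{5.3}$$

Let $N=1+\deg h+\deg X_n$, so that $N\le C_hn$. For $1\le j\le N$ put $\alpha_j=\pi j/N$ and
$$K_j=T_{\alpha_j}\big[W_\rho[T_{\gamma_n}[S_n]]\big].$$
Lemma 4.4 and the bound $q\le2$ give $1+E(K_j,\theta)\asymp1+X_n(\theta+\alpha_j)$.

Apply Lemma 4.5 with $h_j=h(\theta_0-\alpha_j)$. The resulting pattern satisfies
$$1+E(K,\theta)\asymp1+N^{-2s}\cdot\frac\pi N\sum_{j=1}^Nh(\theta_0-\alpha_j)X_n(\theta+\alpha_j).$$
By the choice of $N$, this Riemann sum equals the integral in (5.3). Hence $1+E(K,\theta)\asymp1+\Lambda h(\theta)$, where
$$\Lambda=N^{-2s}m_n\ge c_h2^n/n^2 .$$
For large $n$ the additive constants can be dropped. □

## 6. Construction of the blade

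We now assume the hypotheses of Theorem 2.3, part 2). One insertion closes a fixed fraction of the gap to the target, and iteration closes it completely, as in the usual proof of the Tietze extension theorem.

For a smooth blade, the flux density $k_\theta(x)$ is positive by Hopf's lemma. It is jointly continuous in $(x,\theta)$ by the proof of Lemma 3.1 and boundary regularity. In particular, its cost is continuous.

**Lemma 6.1.** *There is $c_0=c_0(A,s)>0$ with the following property. Let $B$ be a smooth blade with a port $(p,\alpha,d)$, let $h>0$ be continuous on $\Theta$, and let $\eta>0$. Inserting a suitable $L$-pattern gives a smooth blade $\tilde B$ such that, for all $\theta\in\Theta$,*
$$c_0h(\theta)\le J_s(\tilde B,\theta)-J_s(B,\theta)\le\tfrac12h(\theta),$$
*and $|\tilde u_\theta-u_\theta|\le\eta\,u_\theta$ outside $D_d(p)$.*

*Proof.* Since $\Theta$ is shorter than $\pi$, there is a positive continuous $\tilde h$ on $\mathbb T$ with $\tilde h(\theta+\alpha)=h(\theta)/k_\theta(p)^2$ on $\Theta$. Take $K$ and $\Lambda$ from Proposition 5.3 for $\tilde h$.

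Insert $K$ at the scale $r$ given by $r^{1+2s}=c_1/\Lambda$. For large $\Lambda$, Lemma 4.3 applies with $R=r^{-1/2}$. We can fix $c_1$ and $c_0$, depending only on $A$ and $s$, such that
$$2c_0h\le Q_s(\omega^{\rm in})\le h/4 .$$

For $s>0$, the potential $\int|x-y|^{2s-1}d\omega_\theta(y)$ is bounded on $\mathbb C$, because $k_\theta$ is bounded. The mixed term between $\omega^{\rm in}$ and $\psi\omega_\theta$ is therefore $O(r)$. For $s=0$ it vanishes. In both cases,
$$|Q_s(\psi\omega_\theta)-Q_s(\omega_\theta)|\le C_B\int_{\partial B}|\psi-1|\,d\sigma\le C_B(R^{-1}+Rr)=2C_B\sqrt r .$$
These error bounds depend on $B$ and the data, but not on $K$ or $\theta$. Taking $\Lambda$ large proves both claims. □

*Proof of Theorem 2.3, part 2).* The function $Y-J_s(B_0,\cdot)$ is lower semicontinuous and has a positive minimum. By Baire's theorem there are finite continuous functions $Y_n\uparrow Y$ with $Y_0>J_s(B_0,\cdot)$.

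We construct smooth blades $B_n$ that agree with $B_0$ near $p$ and whose costs $J^n$ satisfy $J^n<Y_n$. Denote their states and fluxes by $u^n_\theta$ and $\omega^n_\theta$.

Given $B_n$, choose $\varepsilon_n\le\varepsilon_{n-1}/8$, where $\varepsilon_{-1}=\varepsilon$. Take it so small that $B_n$ agrees with $B_0$ and is straight in $D_{\varepsilon_n}(p)\subset D_1$, and that
$$Q_s(\omega^n_\theta|_{O_n})\ge J^n(\theta)-2^{-n}\quad\text{on }\Theta,\qquad O_n=\mathbb C\setminus\overline D_{\varepsilon_n}(p). \tag{6.1}$$
Take a port of radius $\varepsilon_n/4$ centered at distance $\varepsilon_n/2$ from $p$. Lemma 6.1, with $h=Y_n-J^n$ and $\eta=2^{-n-2}$, gives $B_{n+1}$ with
$$c_0(Y_n-J^n)\le J^{n+1}-J^n\le\tfrac12(Y_n-J^n).$$
In particular $J^{n+1}<Y_{n+1}$, and the induction continues.

The sequence $J^n(\theta)$ increases and stays below $Y(\theta)$. If its limit is finite, its increments tend to zero, and so does $Y_n(\theta)-J^n(\theta)$. In either case $J^n(\theta)\to Y(\theta)$.

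The insertions are performed by $L$-bi-Lipschitz maps supported in disjoint discs that accumulate only at $p$. Their compositions converge uniformly to an $L$-bi-Lipschitz homeomorphism $\Psi$. The blade $B=\Psi(B_0)$ has all the stated geometric properties. It remains to compute its cost.

Fix $\theta$. The states $u^n_\theta$, extended by zero, are bounded in $H^1$ and converge pointwise off $p$. Their limit vanishes on $B$ and solves the state equation outside $B$, so it is the state $u_\theta$ of $B$.

Multiplying the estimates from Lemma 6.1 gives $|u_\theta-u_\theta^n|\le2^{-n}u_\theta^n$ on $O_n$. The same bound holds for the flux densities there. Hence
$$(1-2^{-n})^2Q_s(\omega_\theta^n|_{O_n})\le Q_s(\omega_\theta|_{O_n})\le(1+2^{-n})^2Q_s(\omega_\theta^n|_{O_n}).$$
By (6.1), both outer terms tend to $Y(\theta)$. The nonnegative measure $\omega_\theta$ belongs to $H^{-1}(\mathbb R^2)$, so it has no atom at $p$. By monotone convergence, the middle term tends to $J_s(B,\theta)$. □

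**Corollary 6.2.** *Let Assumption 1 hold, let $A$ not be a multiple of the identity, and let $\Theta$ have length in $(0,\pi)$. After scaling $f$, each of the following occurs for $F=\mathrm{Id}$ and a blade that is smooth except at one point:*

1) *the cost is continuous and nowhere differentiable on $\Theta$;*
2) *the cost equals $1$ on a prescribed nonempty compact subset of $\Theta$ and is infinite elsewhere in $\Theta$;*
3) *the cost agrees with a smooth strictly convex function except at one prescribed angle, where it drops to its unique minimum.*

*Proof.* Each behavior is realized by a positive lower semicontinuous $Y$, and $s_*>0$. □

**Remark 6.3.** The universal spectrum is usually defined with the supremum over $g$ taken after the upper limit. Call that version $\beta_0$, so that $\beta_0\le\beta$. It gives the same root $s_*$. Indeed, if $\beta_0(2s-1)<2s$ for some $s<s_*$, then (3.1) would make every $J_s(B,\theta)$ finite. This contradicts Theorem 2.3 with $Y\equiv\infty$.

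Thus (2.1) also holds with $\beta_0$. For $t\le0$, $\beta_0$ agrees with the spectra of all univalent maps, and of bounded univalent maps, of the disc [9], [6, (1.6)]. The bound $\beta_0(-1)\le0.403$ of Hedenmalm and Shimorin [6] gives $s_*<0.144$. The bound $\beta_0(-1)<1/4$ in the recent preprint [10] improves this to $s_*<1/10$; see also [2]. ◊

**Remark 6.4.** The restriction on $\Theta$ cannot be dropped. If $\Omega$ and $f$ are radial and $b=0$, every cost is $\pi$-periodic. ◊

## 7. Conclusions and Outlook

For one bi-Lipschitz blade and constant coefficients, the smoothing order $1/2$ used in [13] can be lowered to any $s>s_*$, and the reduced cost is then analytic. For anisotropic diffusion it cannot be lowered below $s_*$. In that range, on angle intervals shorter than $\pi$ and up to scaling, positivity and lower semicontinuity characterize the possible costs.

We have not decided the case $s=s_*$. The numerical value of $s_*$ depends on the universal spectrum, for which we only have bounds; see [12] for background. Our positive result also does not cover the general continuous coefficients and mixed boundary conditions allowed in [13].
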